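# Cone Superadditivity of Weight Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m(z)$ be the multiplicity of the weight $z$ in an irreducible $\mathfrak{gl}_n(\mathbf C)$-module that is a direct sum of finite-dimensional weight spaces. This paper proves that $m(z)\,m(z+x+y)\le m(z+x)\,m(z+y)$ for all integer vectors $x,y$ whose sums over any common set of coordinates never have opposite signs. Thus $-\log m$ is cone superadditive for the conic partition that Kobayashi, Murota and Weismantel attached to M-convex functions. In particular, Kostka numbers of a fixed shape are log-concave along every lattice line. The normalized truncations of the character are also shown to be Lorentzian, which proves a conjecture of Huh, Matherne, Mészáros and St. Dizier on irreducible highest weight modules. Both results hold for every irreducible system of almost commuting operators with finite multiplicities whose weights are zero or roots of type A. They therefore extend to restricted simple $GL_n$-modules in positive characteristic and to finite-dimensional irreducible modules of the Yangian of $\mathfrak{gl}_n$.

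**Keywords:** cone superadditivity, M-convexity, weight multiplicity, Lorentzian polynomial, Plünnecke inequality

## 1 Introduction

M-convexity originated in discrete optimization [16] and has become a basic notion in the study of log-concavity, because it describes the supports of Lorentzian polynomials [2]. Its exchange axiom concerns the root directions $\chi_j-\chi_i$, where $\chi_i$ is the $i$th unit vector. Kobayashi, Murota and Weismantel [10] found an inequality for M-convex functions that involves all directions.

Put $V=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$. Vectors $x$ and $y$ are *M-compatible* if

$$x(S)\,y(S)\ge 0\qquad(S\subseteq V).\tag{1.1}$$

Equivalently, they lie in a common cone of the partition $\mathcal C_{\rm M}$ of $\mathbf R^n$ cut out by the hyperplanes $x(S)=0$. A function $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ is *M-cone superadditive* if

$$f(z+x)+f(z+y)\le f(z)+f(z+x+y)\tag{1.2}$$

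for all $z$ and all M-compatible integer vectors $x,y$. Every M-convex function has this property [10, Theorem 4.2].

This paper shows that the same partition governs the characters of irreducible representations of type A. If $m(z)$ is the multiplicity of the weight $z$, then (1.2) for $f=-\log m$ reads

$$m(z)\,m(z+x+y)\le m(z+x)\,m(z+y).\tag{1.3}$$

These functions $f$ need not be M-convex (Remark 4.1). Since every vector is M-compatible with itself, (1.3) contains

$$m(z)^2\ge m(z-d)\,m(z+d)\qquad(z,d\in\mathbf Z^n).\tag{1.4}$$

Okounkov proved that multiplicities are log-concave in an asymptotic sense [18], and he conjectured exact log-concavity of Littlewood–Richardson coefficients [19]. Chindris, Derksen and Weyman [5] disproved that conjecture. Huh, Matherne, Mészáros and St. Dizier [7] proved the case (1.4) in which the $\mathfrak{gl}_n(\mathbf C)$-module is finite-dimensional and $d$ is a root. They used the Hodge–Riemann relations to show that normalized Schur polynomials are Lorentzian. They conjectured that the Lorentzian property, and with it (1.4) for roots, holds for the irreducible module of any integral highest weight. Verma modules and parabolic Verma modules, whose characters have product formulas, are treated in [7, 9]; see also [12].

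For lattice points, Barvinok [1] asked whether the number of contingency tables is log-concave in the margins. Lorentzian polynomials were applied to these numbers in [3]. Log-concavity along lines, for these and other totally unimodular counts, appears in the work of Leake and Mohammadi Yekta [13].

Our main results are Theorems 3.1–3.3 for abstract systems of operators, and Theorems 4.1 and 4.2 for representations. Theorem 4.1 establishes (1.3) for M-compatible vectors, as well as the Lorentzian property, for every irreducible weight module of $\mathfrak{gl}_n(\mathbf C)$ with finite multiplicities. This includes the conjecture of [7]. To our knowledge, (1.4) for general $d$ is new even for Kostka numbers. No character formula is needed, and so the theorem also covers restricted simple modules in every positive characteristic. Theorem 4.2 gives (1.4) for the orthogonal and symplectic Lie algebras when $d\in2\mathbf Z^n$.

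The proof has three parts. A flow argument from [10, Example 4.1] splits a product of operators of weight $x+y$ into factors of weights $x$ and $y$. A discrete optimization over filtrations then makes these factors commute, while retaining an expansion property that comes from irreducibility. Finally, a linear version of the Plünnecke–Ruzsa inequality compares the four dimensions.

Section 2 gives the consequence for integer programming. Sections 3 and 4 state the results. Section 5 proves a general inequality for squares of linear maps and derives cone superadditivity from it. Section 6 derives the Lorentzian property from the same inequality, and Section 7 records what remains open.

## 2 Application to Nonlinear Integer Programming

Cone superadditivity gives a finite optimality test, by an argument of Murota, Saito and Weismantel [17] (see also [10, Section 2]). Let $A$ be an integer matrix with $n$ columns, and consider the problem

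$$\text{maximize } m(z)\quad\text{subject to}\quad Az=b,\ z\in\mathbf Z^n.\tag{2.1}$$

For $C\in\mathcal C_{\rm M}$, the cone $C\cap\ker A$ is rational and pointed. Let $H(A)$ be the union of the Hilbert bases of these cones. It is a finite set that depends only on $A$.

**Corollary 2.1.** *Let $m$ be any of the functions in Theorem 4.1. A feasible point $z$ with $m(z)>0$ is optimal for* (2.1) *if and only if $m(z+h)\le m(z)$ for all $h\in H(A)$.*

*Proof.* Necessity is clear. For sufficiency, let $z'$ be feasible, and write $z'-z=h_1+\dots+h_r$ with all $h_k\in H(A)$ in one cone of $\mathcal C_{\rm M}$. By Theorem 4.1, $f=-\log m$ satisfies (1.2). Hence

$$f(z')-f(z)\ge\sum_k\bigl(f(z+h_k)-f(z)\bigr)\ge0.\qquad\square$$

The test set for M-convex objectives therefore also certifies a largest weight multiplicity under linear constraints, whatever the highest weight.

## 3 Almost Commutative Systems

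### 3.1 Preliminaries

Let $L=\bigoplus_{z\in\mathbf Z^n}L_z$ be a nonzero vector space over an arbitrary field, with

$$m(z)=\dim L_z<\infty\qquad(z\in\mathbf Z^n).$$

A *system* on $L$ is a family $(T_e)_{e\in E}$ of linear operators, possibly infinite. Each $T_e$ has a *weight* $a_e\in\mathbf Z^n$, meaning that $T_eL_z\subseteq L_{z+a_e}$ for all $z$. Each is also assigned a nonnegative integer *length* $\ell_e$. For a word $w=e_1\cdots e_r$, possibly empty, put

$$T_w=T_{e_1}\cdots T_{e_r},\qquad a(w)=\sum_k a_{e_k},\qquad \ell(w)=\sum_k\ell_{e_k}.$$

The system is *almost commutative* if for all $e,e'\in E$ there is a scalar $c\ne0$ with

$$T_eT_{e'}-c\,T_{e'}T_e\in\operatorname{span}\{T_u\mid \ell(u)<\ell_e+\ell_{e'}\}.\tag{3.1}$$

Taking homogeneous components, we may restrict the right side to words of weight $a_e+a_{e'}$. By successive transpositions, any rearrangement $w'$ of a word $w$ then satisfies

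$$T_w-c\,T_{w'}\in\operatorname{span}\{T_u\mid a(u)=a(w),\ \ell(u)<\ell(w)\}\tag{3.2}$$

for some $c\neq0$.

The system is *irreducible* if $0$ and $L$ are the only graded subspaces invariant under every $T_e$. In that case

$$L_{z'}=\operatorname{span}\{T_w\xi\mid a(w)=z'-z\}\qquad(0\ne \xi\in L_z,\ z'\in\mathbf Z^n).\tag{3.3}$$

For $\Phi\subseteq\mathbf Z^n$, call a pair $(x,y)$ of integer vectors *$\Phi$-splittable* if every finite sequence in $\Phi$ with sum $x+y$ has a subsequence with sum $x$. Our principal case is

$$\Phi_{\rm A}=\{\chi_j-\chi_i\mid i,j\in V\},$$

which contains the zero vector.

A set $B\subseteq\mathbf Z^n$ is *M-convex* if, whenever $x,y\in B$ and $x_i>y_i$, there is $j$ with $x_j<y_j$ such that $x-\chi_i+\chi_j$ and $y+\chi_i-\chi_j$ belong to $B$. We use the following characterization from [2]. A homogeneous polynomial of degree $r$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and the Hessian of each partial derivative of order $r-2$ has at most one positive eigenvalue. The zero polynomial is included.

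For $\delta\in\mathbf Z^n$, the *normalized truncation* of the character is

$$N_\delta(t)=\sum_{\gamma\in\mathbf Z_+^n}m(\delta+\gamma)\,\frac{t_1^{\gamma_1}\cdots t_n^{\gamma_n}}{\gamma_1!\cdots\gamma_n!}.\tag{3.4}$$

If the system is irreducible with weights in $\Phi_{\rm A}$, then $z(V)$ is constant on the support of $m$ by (3.3). In that case $N_\delta$ is a homogeneous polynomial.

### 3.2 Cone superadditivity

The first theorem reduces (1.3) to a combinatorial condition on the weights.

**Theorem 3.1.** *Consider an irreducible almost commutative system with weights in $\Phi$. If $(x,y)$ is $\Phi$-splittable, then* (1.3) *holds for every $z\in\mathbf Z^n$.*

For roots of type A this condition follows from M-compatibility, and we obtain a second kind of concavity as well.

**Theorem 3.2.** *For an irreducible almost commutative system with weights in $\Phi_{\rm A}$, the function $-\log m$ is M-cone superadditive.*

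**Theorem 3.3.** *For an irreducible almost commutative system with weights in $\Phi_{\rm A}$, the polynomial $N_\delta$ is Lorentzian for every $\delta\in\mathbf Z^n$.*

The proofs are in Sections 5.2, 5.3 and 6, respectively.

**Example 3.1.** Let $A$ be an integer matrix with columns $a_1,\dots,a_r\in\mathbf Z^n$, and let $u\in\mathbf Z_+^r$. Take the tensor product of the irreducible $\mathfrak{sl}_2(\mathbf C)$-modules of dimensions $u_k+1$. It is irreducible under $\mathfrak{sl}_2(\mathbf C)^r$, and its standard basis is indexed by the integer vectors $\xi$ with $0\le\xi\le u$. Give the basis vector $\xi$ the degree $A\xi$. The standard generators, each of length one, form an almost commutative system with weights $\pm a_k$ and $0$, and

$$m(z)=\#\{\xi\in\mathbf Z^r\mid A\xi=z,\ 0\le\xi\le u\}.$$

Suppose that $A$ is totally unimodular. A sequence of weights with sum $2d$ forms a totally unimodular matrix $B$. The polytope $\{\eta\mid B\eta=d,\ 0\le\eta\le\mathbf 1\}$ contains $\frac12\mathbf 1$, so it has an integer vertex. Thus $(d,d)$ is splittable, and Theorem 3.1 recovers the known inequality (1.4) for these counts (cf. [13]). ■

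**Remark 3.1.** If $0\in\Phi=-\Phi$, then splittability is also necessary for (1.3) to hold for all the systems in Theorem 3.1. Indeed, suppose that $a_1,\dots,a_r\in\Phi$ have sum $x+y$ and that no subsequence has sum $x$. Example 3.1 with $u=\mathbf 1$ then gives $m(0)\,m(x+y)>0=m(x)$. ■

## 4 Irreducible Representations

### 4.1 Preliminaries

We list four families of functions on $\mathbf Z^n$ and relate each to an irreducible almost commutative system with weights in $\Phi_{\rm A}$.

**(a) Weight modules.** Let $L$ be an irreducible $\mathfrak{gl}_n(\mathbf C)$-module that is a direct sum of finite-dimensional weight spaces. Its weights lie in one coset $\nu+\mathbf Z^n$. Let $m(z)$ be the multiplicity of $\nu+z$. The matrix units $E_{ij}$, with weights $\chi_i-\chi_j$ and length one, satisfy (3.1).

This family contains every irreducible highest weight module, with no integrality or dominance assumption. For a partition $\lambda$ as highest weight and $\nu=0$, the multiplicities are the Kostka numbers $K_{\lambda,z}$. Modules of $\mathfrak{sl}_n$ are included by letting the center of $\mathfrak{gl}_n$ act as zero.

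**(b) Restricted modular representations.** Over an algebraically closed field of characteristic $p>0$, let $L$ be the simple rational $GL_n$-module of highest weight $\lambda$, where $0\le\lambda_i-\lambda_{i+1}<p$ for all $i<n$. Let $m$ be its multiplicity function for the diagonal torus. By Curtis's theorem [8, II.3.15], $L$ remains irreducible under the Lie algebra. We use the operators $E_{ij}$ as in (a).

**(c) Yangian modules.** The Yangian $Y(\mathfrak{gl}_n)$ over $\mathbf C$ has generators $t^{(r)}_{ij}$ $(r\ge1)$ and relations

$$[t^{(r)}_{ij},t^{(s)}_{kl}]=\sum_{q=1}^{\min(r,s)}\Bigl(t^{(q-1)}_{kj}t^{(r+s-q)}_{il}-t^{(r+s-q)}_{kj}t^{(q-1)}_{il}\Bigr),$$

where $t^{(0)}_{ij}$ is the Kronecker delta [15, Section 1.1]. A finite-dimensional irreducible module is the sum of the joint eigenspaces of the $t^{(1)}_{ii}$, because that sum is a nonzero submodule. Define $m$ as in (a). The generator $t^{(r)}_{ij}$ has weight $\chi_i-\chi_j$, and (3.1) holds if we give it length $r$.

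**(d) Symmetric polynomials.** Let $m(z)$ be the coefficient of $t^z$ in a nonzero skew Schur polynomial $s_{\lambda/\mu}(t_1,\dots,t_n)$ or a nonzero Schur polynomial $P_\lambda(t_1,\dots,t_n)$ of a strict partition. The former is the character of an irreducible Yangian module [15, Section 8.5], so it belongs to (c).

By Sergeev's theorem [4, Chapter 3], a positive multiple of $P_\lambda$ is the character of a finite-dimensional simple supermodule of the queer Lie superalgebra $\mathfrak q(n)$. The standard basis of $\mathfrak q(n)$ has weights in $\Phi_{\rm A}$ and, with lengths one, satisfies (3.1) with $c=\pm1$. Forget the parity and choose an irreducible submodule $L$. If $\pi$ is the parity involution, then $L+\pi L$ and $L\cap\pi L$ are sub-supermodules. The whole module is therefore $L$ or $L\oplus\pi L$. Hence the character of $L$ is also a positive multiple of $P_\lambda$.

### 4.2 Cone superadditivity

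The conclusions of Theorems 3.2 and 3.3 are unaffected by multiplying $m$ by a positive constant. We therefore have the following.

**Theorem 4.1.** *Let $m$ belong to one of the families* (a)–(d).

(1) *Inequality* (1.3) *holds for all $z\in\mathbf Z^n$ and all M-compatible $x,y\in\mathbf Z^n$. In particular,* (1.4) *holds for every $d\in\mathbf Z^n$.*

(2) *The polynomial $N_\delta$ is Lorentzian for every $\delta\in\mathbf Z^n$.*

Part (2) for family (a) contains the conjecture of [7] on highest weight modules. Part (2) for family (d) was conjectured there as well. We recall recent announcements of geometric proofs for those polynomials, and claim no priority for that case.

For the other classical Lie algebras we use the standard coordinates, in which the roots are among $\pm\chi_i\pm\chi_j$, $\pm\chi_i$ and $\pm2\chi_i$.

**Theorem 4.2.** *Let $L$ be an irreducible module of $\mathfrak{so}_{2n}(\mathbf C)$, $\mathfrak{so}_{2n+1}(\mathbf C)$ or $\mathfrak{sp}_{2n}(\mathbf C)$ that is a direct sum of finite-dimensional weight spaces, and define $m$ as in* (a). *Then* (1.4) *holds for all $z\in\mathbf Z^n$ and $d\in2\mathbf Z^n$.*

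This is proved in Section 5.3. Some restriction on $d$ is needed: in the $14$-dimensional irreducible module of $\mathfrak{so}_5$, the weights $0,\chi_1,2\chi_1$ have multiplicities $2,1,1$.

**Remark 4.1.** The function $-\log K_{\lambda,z}$ need not be M-convex, so Theorem 4.1 does not follow from [10, Theorem 4.2]. For $\lambda=(2,2,0,0)$, the weights $(1,1,1,1)$ and $(2,2,0,0)$ have multiplicities $2$ and $1$. Every exchange between them produces two permutations of $(2,1,1,0)$, each of multiplicity $1$. ■

**Remark 4.2.** M-compatibility is necessary even for Kostka numbers. Suppose that $x(V)=y(V)=0$ and $x(S)>0>y(S)$. Recall that $K_{\lambda,z}>0$ exactly at the integer points of the permutohedron of $\lambda$. Take $\lambda$ to be a large multiple of $(n,\dots,1)$, and consider the facet inequality $z(S)\le\lambda_1+\dots+\lambda_{|S|}$. Choose an integer point $z$ at which this inequality has slack $\max\{0,(x+y)(S)\}$ and all other facets are far away. Then $z$ and $z+x+y$ lie in the permutohedron, whereas $z+x$ does not. Thus (1.3) fails. ■

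## 5 Squares of Linear Maps

### 5.1 General case

A *square* consists of finite-dimensional spaces $X\neq0$, $W_1$, $W_2$, $Y\ne0$ and linear maps

$$\alpha_i:X\to W_1,\quad\alpha'_i:W_2\to Y\quad(i\in I),\qquad\beta_j:X\to W_2,\quad\beta'_j:W_1\to Y\quad(j\in J).$$

The index sets $I$ and $J$ are disjoint and may be infinite. For a subspace $U$ we write $\alpha U=\sum_i\alpha_iU$, and likewise for the other three families.

The next theorem is the source of all our inequalities. The involutions in it are needed only in Section 6.

**Theorem 5.1.** *Consider a square with nonnegative integers $\ell_i$ $(i\in I)$ and $\ell_j$ $(j\in J)$. Let $0=\mathcal H_{-1}\subseteq\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ be subspaces of $\operatorname{Hom}(X,Y)$ with union $\mathcal H$, and put*

$$\mathcal G_k=\mathcal H_{k-1}+\operatorname{span}\{\beta'_j\alpha_i\mid\ell_i+\ell_j=k\}\qquad(k\ge0).$$

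*Let $\sigma:X\to X$ and $\tau:Y\to Y$ be linear maps whose squares are the identity. Assume the following.*

(A) *$\mathcal H\xi=Y$ for every nonzero $\xi\in X$.*

(B) *For all $i,j$ there is $c_{ij}\ne0$ with $\alpha'_i\beta_j-c_{ij}\beta'_j\alpha_i\in\mathcal H_{\ell_i+\ell_j-1}$.*

(C) *$\mathcal H_k=\mathcal G_k+\tau\mathcal G_k$ and $\tau\mathcal G_k\sigma=\mathcal G_k$ for every $k\ge0$.*

*Then $\dim X\cdot\dim Y\le\dim W_1\cdot\dim W_2$.*

We begin with squares that commute up to scalars. The following lemma is a linear analogue of the Plünnecke–Ruzsa inequality for different summands [21]. Its central step (5.3) adapts the argument of Petridis [20] for sumsets. Linear versions of that argument in division rings were given by Lecouvey [14].

**Lemma 5.2.** *Suppose that a square satisfies $\alpha'_i\beta_j=c_{ij}\beta'_j\alpha_i$ with $c_{ij}\ne0$ for all $i,j$. Suppose also that, for some $\rho>0$,*

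$$\dim\beta'\alpha U\ge\rho\dim U\quad\text{for every subspace }U\subseteq X.\tag{5.1}$$

*Then $\dim W_1\cdot\dim W_2\ge\rho\,(\dim X)^2$.*

*Proof.* The commutation relations give $\alpha'\beta_jU=\beta'_j\alpha U$ for every subspace $U\subseteq X$ and every $j$.

Construct a chain $0=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_r=X$ as follows. Given $X_{s-1}\ne X$, let $X_s$ be a subspace $U\supsetneq X_{s-1}$ that minimizes

$$\frac{\dim\alpha U-\dim\alpha X_{s-1}}{\dim U-\dim X_{s-1}},$$

and let $\kappa_s$ be the minimum. At $U=X_{s+1}$ this ratio is a weighted mean of $\kappa_s$ and $\kappa_{s+1}$ with positive weights, so $\kappa_s\le\kappa_{s+1}$. Also $\kappa_1>0$ by (5.1). Minimality implies

$$\dim(\alpha X_s/\alpha Z)\le\kappa_s\dim(X_s/Z)\qquad(X_{s-1}\subseteq Z\subseteq X_s).\tag{5.2}$$

Put $p_s=\dim(X_s/X_{s-1})$ and $q_s=\dim(\beta X_s/\beta X_{s-1})$. We claim that

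$$\dim(\alpha'\beta X_s/\alpha'\beta X_{s-1})\le\kappa_sq_s.\tag{5.3}$$

We can pass from $\beta X_{s-1}$ to $\beta X_s$ in finitely many steps, each replacing a subspace $R\supseteq\beta X_{s-1}$ by $R^+=R+\beta_jX_s$ for some $j$. For one such step, let

$$Z=\{\xi\in X_s\mid\beta_j\xi\in R\}.$$

Then $Z\supseteq X_{s-1}$ and $\dim(R^+/R)=\dim(X_s/Z)$. Moreover,

$$\alpha'R^+=\alpha'R+\beta'_j\alpha X_s,\qquad\beta'_j\alpha Z=\alpha'\beta_jZ\subseteq\alpha'R.$$

Hence $\beta'_j$ induces a surjection from $\alpha X_s/\alpha Z$ onto $\alpha'R^+/\alpha'R$. By (5.2),

$$\dim(\alpha'R^+/\alpha'R)\le\kappa_s\dim(R^+/R).$$

Summing over the steps proves (5.3).

Combining (5.3) with (5.1) for $U=X_k$, we get

$$\sum_{s=1}^k(\kappa_sq_s-\rho p_s)\ge0\qquad(k=1,\dots,r).$$

The numbers $1/\kappa_s$ are positive and nonincreasing. Summation by parts therefore gives $\sum_sq_s\ge\rho\sum_sp_s/\kappa_s$. By the Cauchy–Schwarz inequality,

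$$\dim\alpha X\cdot\dim\beta X=\Bigl(\sum_s\kappa_sp_s\Bigr)\Bigl(\sum_sq_s\Bigr)\ge\rho\Bigl(\sum_s\kappa_sp_s\Bigr)\Bigl(\sum_s\frac{p_s}{\kappa_s}\Bigr)\ge\rho\Bigl(\sum_sp_s\Bigr)^2.$$

Since $\sum_sp_s=\dim X$, the lemma follows. □

We now prove Theorem 5.1 by passing to associated graded spaces. An arbitrary choice of filtrations could destroy (5.1), so we choose them optimally. The improvement step below is modelled on Langton's semistable reduction [11] and on Hirai's L-convex descent for degrees of determinants [6].

**Step 1: Optimal filtrations.** A *filtration* of $X$ is an increasing family $F=(F_r)_{r\in\mathbf Z}$ of subspaces, equal to $0$ for small $r$ and to $X$ for large $r$. Its mean degree is

$$\mu(F)=\frac1{\dim X}\sum_r r\dim(F_r/F_{r-1}).$$

Call a pair of filtrations $F$ of $X$ and $G$ of $Y$ *admissible* if

$$\sigma F_r=F_r,\qquad\tau G_r=G_r,\qquad\mathcal H_kF_r\subseteq G_{r+k}\qquad(r\in\mathbf Z,\ k\ge0).$$

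The pair in which both filtrations jump only at $r=0$ is admissible.

By finite dimensionality, $\mathcal H=\mathcal H_{k_0}$ for some $k_0\ge0$. For an admissible pair, let $r_0$ be the least index with $F_{r_0}\ne0$. Condition (A) gives $G_{r_0+k_0}=Y$, so

$$\mu(G)\le r_0+k_0\le\mu(F)+k_0.$$

Thus $\mu(G)-\mu(F)$ is bounded above. It is an integer multiple of $1/(\dim X\dim Y)$, so it attains a maximum. Fix a maximizing admissible pair $(F,G)$.

Put $\bar X=\bigoplus_rF_r/F_{r-1}$ and $\bar Y=\bigoplus_rG_r/G_{r-1}$. The maps $\sigma,\tau$ induce degree-preserving involutions $\bar\sigma,\bar\tau$. Each $h\in\mathcal H_k$ induces a map $[h]_k:\bar X\to\bar Y$ of degree $k$, and $[h]_k=0$ if $h\in\mathcal H_{k-1}$. Define

$$\Gamma=\operatorname{span}\{[g]_k\mid k\ge0,\ g\in\mathcal G_k\}.$$

By (C), $\bar\tau\Gamma\bar\sigma=\Gamma$, and $[h]_k\in\Gamma+\bar\tau\Gamma$ for every $h\in\mathcal H_k$.

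**Step 2: Optimality implies expansion.** We show that every subspace $U\subseteq\bar X$ satisfies

$$\Delta(U):=\frac{\dim U}{\dim X}-\frac{\dim\Gamma U}{\dim Y}\le0.\tag{5.4}$$

Let $U^{\rm top}$ be the span of the highest-degree components of the nonzero vectors in $U$. It is graded and has the same dimension as $U$. Since $\Gamma$ is spanned by homogeneous maps, $\Gamma(U^{\rm top})\subseteq(\Gamma U)^{\rm top}$. Hence $\Delta(U^{\rm top})\ge\Delta(U)$, and it suffices to treat graded subspaces.

Suppose that $U$ maximizes $\Delta$ among graded subspaces and that $\Delta(U)>0$. For any $U'$ we have $\Gamma(U+U')=\Gamma U+\Gamma U'$ and $\Gamma(U\cap U')\subseteq\Gamma U\cap\Gamma U'$. Therefore

$$\Delta(U+U')+\Delta(U\cap U')\ge\Delta(U)+\Delta(U'),$$

so the sum of two maximizers is a maximizer. Since $\Gamma\bar\sigma U=\bar\tau\Gamma U$, the subspace $\bar\sigma U$ is a maximizer. Replacing $U$ by $U+\bar\sigma U$, we may assume that $\bar\sigma U=U$. The graded subspace $\Gamma U$ is then invariant under $\bar\tau$, and consequently

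$$[h]_kU\subseteq\Gamma U\qquad(h\in\mathcal H_k).\tag{5.5}$$

Lower the degrees of $U$ and $\Gamma U$ by one. That is, define

$$F'_r=\{\xi\in F_{r+1}\mid \xi+F_r\in U\},\qquad G'_r=\{\eta\in G_{r+1}\mid \eta+G_r\in\Gamma U\}.$$

These are filtrations, invariant under $\sigma$ and $\tau$ respectively. By (5.5), $\mathcal H_kF'_r\subseteq G'_{r+k}$, so the pair is admissible. Its mean degrees are

$$\mu(F')=\mu(F)-\frac{\dim U}{\dim X},\qquad\mu(G')=\mu(G)-\frac{\dim\Gamma U}{\dim Y}.$$

The objective has increased by $\Delta(U)>0$, a contradiction. This proves (5.4).

**Step 3: The graded square.** Define filtrations of $\alpha X\subseteq W_1$ and $\beta X\subseteq W_2$ by

$$D^1_r=\sum_i\alpha_iF_{r-\ell_i},\qquad D^2_r=\sum_j\beta_jF_{r-\ell_j}.$$

They vanish for small $r$ because the lengths are nonnegative, and they are exhaustive by finite dimensionality. Let $\bar W_1,\bar W_2$ be the associated graded spaces.

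By (B) and (C), both $\beta'_j\alpha_i$ and $\alpha'_i\beta_j$ lie in $\mathcal H_{\ell_i+\ell_j}$. Admissibility gives

$$\beta'_jD^1_r\subseteq G_{r+\ell_j},\qquad\alpha'_iD^2_r\subseteq G_{r+\ell_i}.$$

We thus obtain a square on $\bar X,\bar W_1,\bar W_2,\bar Y$, with induced maps $\bar\alpha_i,\bar\alpha'_i$ of degree $\ell_i$ and $\bar\beta_j,\bar\beta'_j$ of degree $\ell_j$. Condition (B) becomes $\bar\alpha'_i\bar\beta_j=c_{ij}\bar\beta'_j\bar\alpha_i$.

The maps $\bar\beta'_j\bar\alpha_i=[\beta'_j\alpha_i]_{\ell_i+\ell_j}$ span $\Gamma$. Hence (5.4) is exactly (5.1) for this square, with $\rho=\dim Y/\dim X$. Lemma 5.2 yields

$$\dim W_1\cdot\dim W_2\ge\dim\bar W_1\cdot\dim\bar W_2\ge\dim X\cdot\dim Y.$$

Theorem 5.1 is proved. □

### 5.2 Splittable pairs

We prove Theorem 3.1. We may assume that $m(z)\,m(z+x+y)>0$. Set

$$X=L_z,\qquad W_1=L_{z+x},\qquad W_2=L_{z+y},\qquad Y=L_{z+x+y}.$$

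Let $I$ and $J$ be disjoint copies of the sets of words of weights $x$ and $y$, with their lengths. For $u\in I$, let $\alpha_u,\alpha'_u$ be the restrictions of $T_u$. For $v\in J$, let $\beta_v,\beta'_v$ be the restrictions of $T_v$. Take $\sigma$ and $\tau$ to be identity maps, and put

$$\mathcal H_k=\operatorname{span}\{T_w|_X\mid a(w)=x+y,\ \ell(w)\le k\}.$$

Condition (A) follows from (3.3), and (B) from (3.2). By splittability, every word of weight $x+y$ has a rearrangement $vu$ with $u\in I$ and $v\in J$. Hence (3.2) gives $\mathcal H_k=\mathcal G_k$, which is (C). Theorem 5.1 now gives (1.3). □

### 5.3 Root systems

*Proof of Theorem 3.2.* By Theorem 3.1, it suffices to show that an M-compatible pair $(x,y)$ is $\Phi_{\rm A}$-splittable. This is the flow argument of [10, Example 4.1].

Take a sequence in $\Phi_{\rm A}$ with sum $x+y$, and regard each term $\chi_j-\chi_i$ as an arc from $i$ to $j$. We have $(x+y)(V)=0$, so $x(V)=0$ by (1.1). Let $\kappa(S)$ be the number of arcs entering $S$. Again by (1.1),

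$$x(S)\le\max\{0,(x+y)(S)\}\le\kappa(S)\qquad(S\subseteq V).$$

By the feasibility theorem for integer flows [16, Theorem 9.3], these conditions ensure that some subset of the arcs has sum $x$. □

*Proof of Theorem 4.2.* The root vectors and a basis of the Cartan subalgebra, each of length one, form an irreducible almost commutative system. Its weights lie in $\Phi=\{a\in\mathbf Z^n\mid\|a\|_1\le2\}$. We show that $(d,d)$ is $\Phi$-splittable for $d\in2\mathbf Z^n$.

Take a sequence in $\Phi$ with sum $2d$. If two terms have opposite signs in some coordinate, replace them by their sum, which is again in $\Phi$. A splitting of the new sequence gives one of the old sequence. After repeating this, discarding zero terms and changing signs of coordinates, we may assume that every term is $\chi_i+\chi_j$ or $\chi_i$.

Form a multigraph on $V\cup\{0\}$, with an edge $ij$ (possibly a loop) for each term $\chi_i+\chi_j$ and an edge $0i$ for each term $\chi_i$. Vertex $i\in V$ has degree $2d_i$, so vertex $0$ also has even degree. In each component, color the edges of an Euler tour alternately with two colors, starting at $0$ if the component contains it. A component not containing $0$ has an even number of edges, namely the sum of its $d_i$. Therefore each $i\in V$ has degree $d_i$ in each color, and either color class has sum $d$. Theorem 3.1 applies. □

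## 6 Lorentzian Polynomials

Throughout this section the system is irreducible and almost commutative, with weights in $\Phi_{\rm A}$. As in Section 5.3, we regard the letters of a word $w$ as arcs on $V$. Let $R$ be the set of vertices reachable from a vertex $i$, including $i$ itself. No arc leaves $R$, so

$$a(w)(R)\ge0.\tag{6.1}$$

For each $j\in R$, a path from $i$ to $j$ gives a subword of weight $\chi_j-\chi_i$.

### 6.1 Support

**Lemma 6.1.** *The support of $m$ is M-convex.*

*Proof.* Suppose that $m(x),m(y)>0$ and $x_i>y_i$. By (3.3), some word $w$ of weight $y-x$ acts nontrivially on $L_x$. Choose one of minimum length. By (3.2), every rearrangement of $w$ also acts nontrivially on $L_x$.

Since $(y-x)_i<0$, inequality (6.1) gives a vertex $j$ that is reachable from $i$ and has $y_j>x_j$. Let $u$ be a subword of weight $\chi_j-\chi_i$, and let $v$ consist of the remaining letters. As $T_vT_uL_x\ne0$, we have $L_{x-\chi_i+\chi_j}\ne0$. As $T_uT_vL_x\ne0$, we have $L_{y+\chi_i-\chi_j}\ne0$. □

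### 6.2 Hessian matrices

Fix $z\in\mathbf Z^n$, and let $H$ be the symmetric matrix with entries $H_{ij}=m(z+\chi_i+\chi_j)$. A word with two sources and two sinks may connect them in either of two ways. The involutions in Theorem 5.1 allow us to treat both at once.

**Lemma 6.2.** *For all nonnegative $b,c\in\mathbf R^n$,*

$$(b^\top Hb)(c^\top Hc)\le(b^\top Hc)^2.\tag{6.2}$$

*Proof.* By homogeneity and continuity we may assume that $b$ and $c$ are integer vectors. We may also assume that the left side is positive. Let $P$ consist of $b_i$ labelled copies of each $i\in V$, and let $Q$ consist of $c_i$ labelled copies. For a copy $p$ of $i$, write $\chi_p=\chi_i$. For $S,S'\in\{P,Q\}$, form the external direct sum

$$L(S,S')=\bigoplus_{(s,s')\in S\times S'}L_{z+\chi_s+\chi_{s'}}.$$

Put

$$X=L(P,P),\qquad W_1=L(Q,P),\qquad W_2=L(P,Q),\qquad Y=L(Q,Q).$$

Their dimensions are $b^\top Hb$, $b^\top Hc$, $b^\top Hc$ and $c^\top Hc$. It therefore suffices to verify the hypotheses of Theorem 5.1.

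Let $I$ consist of the triples $(p,q,u)$, where $p\in P$, $q\in Q$, and $u$ is a word of weight $\chi_q-\chi_p$. The length of this triple is $\ell(u)$. Its two maps send each summand $(p,s')$ to the summand $(q,s')$ by $T_u$, and they vanish on summands whose first index is not $p$. Let $J$ be a copy of $I$, acting in the same way on the second index.

For a word $w$ of weight $\chi_q+\chi_{q'}-\chi_p-\chi_{p'}$, let $\langle q,q'\,|\,w\,|\,p,p'\rangle$ be the map $X\to Y$ that sends the summand $(p,p')$ to the summand $(q,q')$ by $T_w$ and vanishes on the other summands. Let $\mathcal H_k$ be the span of these maps with $\ell(w)\le k$. Let $\sigma$ and $\tau$ interchange the two indices of the summands of $X$ and $Y$, respectively. Then $\tau\mathcal H_k=\mathcal H_k=\mathcal H_k\sigma$.

Condition (A) follows by applying (3.3) to a nonzero component of a vector in $X$.

For $i=(p,q,u)$ and $j=(p',q',v)$ we have

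$$\beta'_j\alpha_i=\langle q,q'\,|\,vu\,|\,p,p'\rangle,\qquad\alpha'_i\beta_j=\langle q,q'\,|\,uv\,|\,p,p'\rangle.$$

Thus (B) follows from (3.2).

For (C), put $k=\ell(u)+\ell(v)$ and observe that

$$\tau\beta'_j\alpha_i\sigma=\langle q',q\,|\,vu\,|\,p',p\rangle.$$

Modulo $\mathcal H_{k-1}$, this is a scalar multiple of $\langle q',q\,|\,uv\,|\,p',p\rangle=\beta'_{(p,q,u)}\alpha_{(p',q',v)}$. Hence $\tau\mathcal G_k\sigma\subseteq\mathcal G_k$, and equality follows because $\sigma$ and $\tau$ are involutions.

It remains to show that every $h=\langle q,q'\,|\,w\,|\,p,p'\rangle$ with $\ell(w)=k$ belongs to $\mathcal G_k+\tau\mathcal G_k$. Let $R$ be the set of vertices reachable from the vertex of $p$ along the arcs of $w$. If $R$ contained neither the vertex of $q$ nor that of $q'$, then $a(w)(R)\le-1$, contrary to (6.1). So $w$ has a subword of weight $\chi_q-\chi_p$ or $\chi_{q'}-\chi_p$. In the first case (3.2) gives $h\in\mathcal G_k$. In the second case it gives $\tau h=\langle q',q\,|\,w\,|\,p,p'\rangle\in\mathcal G_k$. This proves (C). □

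*Proof of Theorem 3.3.* An exchange between two points stays in the box that they span. By Lemma 6.1, the support of $N_\delta$ is therefore M-convex.

If $\partial^\gamma N_\delta$ is quadratic, its Hessian is the matrix $H$ for $z=\delta+\gamma$. Suppose that $H\ne0$, so that $\mathbf 1^\top H\mathbf 1>0$. Let $v\in\mathbf R^n$ satisfy $\mathbf 1^\top Hv=0$. Applying (6.2) with $b=\mathbf 1$ and $c=\mathbf 1+\varepsilon v$ for small $\varepsilon>0$ gives $v^\top Hv\le0$. Thus $H$ is negative semidefinite on a hyperplane, and it has at most one positive eigenvalue. □

## 7 Concluding Remarks

Two natural strengthenings are not proved here. First, log-concavity along lattice lines does not in general imply that $-\log m$ extends to a convex function on $\mathbf R^n$. We do not know whether such an extension always exists under the assumptions of Theorem 3.2. By Example 3.1, a positive answer would settle Barvinok's question [1] on the number of contingency tables for arbitrarily many margin vectors.

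Second, the module is fixed in all our results. They do not compare Kostka numbers of different shapes, and the counterexamples of [5] show that log-concavity can fail for tensor product multiplicities when the highest weights vary. Theorem 3.1 gives one way to look for directions in which it survives. It is enough to place the relevant multiplicity spaces in an irreducible almost commutative system for whose weights the pair $(d,d)$ is splittable.
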